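# Inadmissibility of the multinomial maximum likelihood estimator under correct linear restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some sums of multinomial cell probabilities are known, the relative frequencies are usually adjusted to them by maximum likelihood or by raking. Sheena found that the adjustment can increase the Kullback–Leibler risk. This article asks whether the adjusted estimator is even admissible. Suppose that the cells form $I\ge2$ groups of known probability, not all singletons, and that the sample reaches every group. Then the maximum likelihood estimator (MLE) is admissible among the estimators that reproduce the known sums if and only if $n\le I+3$. For larger $n$, an explicit estimator has smaller risk everywhere. For arbitrary linear restrictions, overlapping ones included, the MLE is inadmissible for all large $n$ unless the submodel is also an exponential family, in which case it is always admissible. Raking is inadmissible for all large $n$ in every proper linear submodel of positive dimension.

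MSC(2010) *Subject Classification*: Primary 62C15; Secondary 62H17

## 1 Introduction

A submodel of the multinomial distribution can be flat in two senses: linear in the cell probabilities, or linear in their logarithms. Maximum likelihood obeys a Pythagorean theorem in submodels of the second kind. Known probability sums, such as census margins, produce submodels of the first kind.

Sheena [15] studied this mismatch. He expanded the risk of the restricted MLE to order $n^{-2}$ and exhibited cases where the unadjusted frequencies do better. These comparisons concern particular parameter values, and at any fixed parameter the restricted MLE wins once $n$ is large. They leave open whether some other use of the same knowledge does better at *every* parameter value. We answer this question in the following setting.

1. The restrictions are linear in the cell probabilities, and they are true.
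2. The loss is that of [15], the Kullback–Leibler divergence with the estimate as its first argument.
3. A competitor of the MLE must satisfy the restrictions too.

To formulate the problem, let $V\subset\mathbb R^{K+1}$ be a linear space that contains a positive vector, with $\dim V\ge2$. It defines the *$m$-submodel* $\mathcal M$ and its tangent space $T$,
$$
\mathcal M\triangleq\Bigl\{m=(m_0,\dots,m_K)\in V \Bigm| m_i>0,\ \sum_i m_i=1\Bigr\},\qquad
T\triangleq\Bigl\{t\in V\Bigm|\sum_i t_i=0\Bigr\}.
$$
We observe a multinomial count vector $x$ of total $|x|=n$ with parameter $m\in\mathcal M$. The loss and risk of an estimator $\delta$, whose values are probability vectors, are
$$
D[\delta:m]\triangleq\sum_i\delta_i\log\frac{\delta_i}{m_i},\qquad ED[\delta:m]\triangleq E\bigl[D[\delta(x):m]\bigr].
$$
We call $\delta$ *compatible* if its values lie in the closure $\operatorname{cl}\mathcal M$. It is *admissible* in a class if no member of the class has risk at most as large everywhere and smaller somewhere. The two standard compatible estimators are
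$$
\hat m^+\triangleq\operatorname*{argmin}_{m\in\operatorname{cl}\mathcal M}D[x/n:m],\qquad
\hat m^*\triangleq\operatorname*{argmin}_{m\in\operatorname{cl}\mathcal M}D[m:x/n],
$$
the MLE and the raking estimator [8]. Both are unique and positive when all counts are positive.

We write $e_i$ for the unit vectors and $m^x=\prod_i m_i^{x_i}$. Logarithms and ratios of vectors are taken coordinatewise. If $b$ vanishes wherever $a$ does, then
$$
D[b:m]-D[a:m]=(b-a)\cdot\log(a/m)+D[b:a],\qquad D[b:a]\le\sum_i\frac{(b_i-a_i)^2}{a_i},\tag{1}
$$
with sums over the support of $a$.

Section 2 treats known sums over disjoint groups and finds the exact sample size at which admissibility is lost (Corollary 1). Section 3 classifies all $m$-submodels. The exceptional ones are the *partition models*, for which $V$ is spanned by probability vectors with disjoint supports. By Theorem 1 of Nagaoka [11], these are exactly the $m$-submodels that are also exponential families. Thus the MLE remains admissible for large $n$ precisely when the mismatch is absent.

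Earlier exact results on the multinomial MLE are mostly positive. Under quadratic losses it is admissible in the full model (Alam [1], Olkin and Sobel [13]) and in decomposable log-linear models (Meeden et al. [10]). Ighodaro, Santner and Brown [7] treat the divergence with its arguments in the opposite order. For that order, Komaki [9], Hartigan [5] and Okudo and Komaki [12] improve on the MLE in terms of asymptotic risk expansions. The dominations below are exact, hold arbitrarily near the boundary, and do not leave the submodel.

The closest phenomenon is the ancillarity paradox of Brown [4]. He [6] found an instance for the multinomial minimax estimator under squared error and a random sample size. Theorem 1 gives an instance for the MLE itself. The induction in Theorem 2 and the separation argument in Lemma 1 adapt the stepwise Bayes method (see Brown [3]).

## 2 Admissibility in the non-overlapping submodel

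### 2.1 Two-stage model and an improved estimator

Let the cells be $(i,j)$, $1\le i\le I$, $1\le j\le J_i$, with $I\ge2$ and $J_1\ge2$. Suppose that the group probabilities $c_i>0$ are known, and write $m_{ij}=c_ip_{ij}$ and $p_i=(p_{ij})_j$. A compatible estimator has the form $(c_id_{ij})$, where each $d_i$ is a probability vector, and its loss is
$$
\sum_i c_iD[d_i:p_i].\tag{2}
$$
Both $\hat m^+$ and $\hat m^*$ correspond to $\hat p_{ij}=x_{ij}/x_{i\cdot}$, where $x_{i\cdot}=\sum_jx_{ij}$. As in [15], in this section we take $n\ge I$ and condition on the event that no group is empty.

Put $J=J_1$, and let $z=(x_{11},\dots,x_{1J})$ be the counts in the first group. Their distribution is
$$
P(z)=W(z)\,p_1^z,\qquad W(z)\triangleq w_{|z|}\frac{|z|!}{\prod_jz_j!},\qquad w_k\triangleq P(x_{1\cdot}=k).
$$
The numbers $w_k$ are known, because the $c_i$ are.

We define some $\mathbb Z^J$-valued functions of $z$, each equal to zero where no value is specified. Write $[a,b]=ae_1+be_2$.

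- For a count vector $y$ with $y_1,y_2\ge1$, the function $A_y$ equals $e_2-e_1$ at $y$, and $e_1-e_2$ at each $y+e_j$, $1\le j\le J$.
- $A'_y\triangleq A_y-\sum_{j\ge3}A_{y+e_j}$.
- For each $j\ge3$, the function $B$ equals $e_j-e_1$ at $[2,1]+e_j$, and $e_j-e_2$ at $[1,2]+e_j$.

Finally, put
$$
A\triangleq17\bigl(A'_{[2,1]}-A'_{[1,2]}\bigr)-24\bigl(A_{[3,1]}-A_{[1,3]}\bigr),\qquad
h\triangleq B+13J^2A,\qquad H\triangleq\sum_z\|h(z)\|^2 .
$$
Notice that
$$
h(z)\ne0\ \Longrightarrow\ 3\le|z|\le5,\quad z_1,z_2\ge1,\quad z_1+z_2\ge3.\tag{3}
$$

**Theorem 1.** *Let $n\ge I+4$ and $\varepsilon=\min(w_3,w_4,w_5)/(20H)$. Let $\tilde m$ be obtained from the MLE by replacing $\hat p_1$ with*
$$
\tilde p_1=\frac z{|z|}+\varepsilon\,\frac{h(z)}{W(z)}.
$$
*Then $\tilde m$ is compatible, and for every $m\in\mathcal M$,*
$$
ED[\hat m^+:m]-ED[\tilde m:m]\ \ge\ \frac{\varepsilon c_1}{4}\,p_{11}p_{12}(p_{11}+p_{12})>0.
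$$

*Proof.* Since $n\ge I+4$, the numbers $w_3,w_4,w_5$ are positive. Each $h(z)$ has coordinate sum zero and vanishes off the support of $z$. As $h$ is integer-valued, no coordinate of $\hat p_1$ moves by more than $1/20$. By (3), any coordinate that moves is at least $1/5$. Hence $\tilde m$ is compatible.

Write $u=p_{11}$, $v=p_{12}$, $s=u+v$, and
$$
l_a\triangleq\log(1+1/a),\qquad L[g]\triangleq\sum_zp_1^z\,g(z)\cdot\log(z/p_1).
$$
By (3), $p_1^z\le uvs$ whenever $h(z)\neq0$. Therefore (1) gives
$$
ED[\tilde p_1:p_1]-ED[\hat p_1:p_1]\le\varepsilon L[h]+5\varepsilon^2uvs\sum_z\frac{\|h(z)\|^2}{W(z)}
\le\varepsilon L[h]+\frac{\varepsilon}{4}uvs .
$$
In view of (2), it remains to show that $L[h]\le-uvs/2$.

Since $\sum_jp_{1j}=1$, the terms in $\log(u/v)$ cancel from $L[A_y]$, and
$$
L[A_y]=p_1^y\,(u\,l_{y_1}-v\,l_{y_2}),\qquad L[A'_y]=s\,L[A_y].\tag{4}
$$
Consequently
$$
\begin{aligned}
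L[A'_{[2,1]}-A'_{[1,2]}]&=uv\{l_2(u^3+v^3)+(l_2-2l_1)(u^2v+uv^2)\},\\
L[A_{[3,1]}-A_{[1,3]}]&=uv\{l_3(u^3+v^3)-l_1(u^2v+uv^2)\}.
\end{aligned}
$$
The coefficients of $uv(u^3+v^3)$ and $uv(u^2v+uv^2)$ in $L[A]$ are thus
$$
17l_2-24l_3=\log\frac{3^{41}}{2^{65}}=-0.0114\ldots,\qquad
17l_2-10l_1=\log\frac{3^{17}}{2^{27}}=-0.0385\ldots
$$
It follows that $L[A]\le-uvs^3/100$. Next, by $\log r\le r-1$,
$$
\begin{aligned}
L[B]&=\sum_{j\ge3}p_{1j}\Bigl(u^2v\log\frac u{2p_{1j}}+uv^2\log\frac v{2p_{1j}}\Bigr)\\
&\le uv\Bigl\{\frac{J-2}2(u^2+v^2)-s(1-s)\Bigr\}\le uvs\Bigl(\frac{Js}2-1\Bigr).
\end{aligned}
$$
Hence $L[h]\le uvs\{-1+Js/2-(Js)^2/8\}\le-uvs/2$. ∎

The proof uses only that $w_3,w_4,w_5$ are known and positive. If samples with empty groups are kept, it applies to every $n\ge5$, however the MLE is completed on those groups.

### 2.2 Small sample sizes

The bound in Theorem 1 cannot be lowered.

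**Theorem 2.** *Let $I\le n\le I+3$. A compatible estimator whose risk nowhere exceeds that of the MLE is equal to the MLE.*

*Proof.* Each group now contains at most four observations. We first construct, for $r\le4$, a probability measure $\pi_r$ on the positive probability vectors $\xi$ of length $r$ such that
$$
\int\xi^z\log(z_j/\xi_j)\,d\pi_r\quad\text{does not depend on }j\tag{5}
$$
for every count vector $z$ with positive entries and $|z|\le4$.

For $r=1,4$, take the point mass at the uniform vector. For $r=3$, take the symmetric Dirichlet law with parameter $\alpha=1/\log2-1>0$. By symmetry only $z=(2,1,1)$ needs checking. There the posterior mean of $\log(\xi_1/\xi_2)$ is $1/(1+\alpha)=\log2$, as required.

For $r=2$, put $\sigma=\xi_1-\xi_2$, $\theta=\log(\xi_1/\xi_2)$ and $b=\log4/\log3-1=0.2618\ldots$ Choose $\rho\in(0.6,1)$ with
$$
\frac b\rho\log\frac{1+\rho}{1-\rho}=\log2 .
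$$
This is possible because the left side is below $0.61$ at $\rho=0.6$ and diverges as $\rho\to1$. Choose $\pi_2$ so that, under the normalized measure $\xi_1\xi_2\,d\pi_2$, the variable $\sigma$ equals $\pm\rho$ with probability $b/(2\rho^2)$ each and is zero otherwise. Under that measure $E[\sigma^2]=b$ and $E[\sigma\theta]=\log2$. The posterior means of $\theta$ at $z=(2,1)$ and $z=(3,1)$ are
$$
\frac{E[(1+\sigma)\theta]}{E[1+\sigma]}=\log2,\qquad
\frac{E[(1+\sigma)^2\theta]}{E[(1+\sigma)^2]}=\frac{2\log2}{1+b}=\log3 .
$$
Symmetry gives the remaining cases of (5).

Now suppose that $d\ne\hat p$ has risk nowhere larger than that of $\hat p$. Among the samples with $d(x)\neq\hat p(x)$, choose one whose support $S$ is minimal. Let $p=(p_{ij})$ tend to any point with support exactly $S$.

Samples whose support is not contained in $S$ contribute zero in the limit to the risk of $\hat p$, and a nonnegative amount to the risk of $d$. Samples whose support is a proper subset of $S$ contribute equally to both. Hence, at the limit point,
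$$
\sum_{\operatorname{supp}x=S}W'(x)\,p^x\sum_ic_i\bigl\{D[d_i(x):p_i]-D[\hat p_i(x):p_i]\bigr\}\le0,
$$
where $W'(x)>0$ does not depend on $p$. In particular these $d(x)$ vanish off $S$, since otherwise the left side is infinite.

Integrate the inequality against $\prod_i\pi_{r_i}$, where $r_i$ is the number of cells of $S$ in group $i$. The linear terms of (1) vanish by (5). What remains is a combination of the $D[d_i(x):\hat p_i(x)]$ with positive coefficients. Thus $d(x)=\hat p(x)$ for every sample with support $S$, a contradiction. ∎

**Corollary 1.** *For any group sizes and any known group probabilities, the MLE is admissible among compatible estimators if and only if $n\le I+3$.*

## 3 Admissibility in a general $m$-submodel

With overlapping restrictions there is in general no two-stage decomposition and no explicit MLE. We work instead near one facet of the submodel. No sample is discarded in this section. The estimators may be completed arbitrarily where they are undefined or not unique.

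**Theorem 3.** *Let $\mathcal M$ be an $m$-submodel other than the full model. Let either*

*(a) $\delta=\hat m^+$, where $\mathcal M$ is not a partition model, or*

*(b) $\delta=\hat m^*$.*

*Then for every sufficiently large $n$ there is a compatible estimator whose risk is strictly smaller than that of $\delta$ at every $m\in\mathcal M$.*

*Proof.* **Step 1: choice of a facet.** The polytope $\operatorname{cl}\mathcal M$ has at least $\dim V$ facets. On each facet some coordinate vanishes, and no coordinate vanishes on two facets. A facet spans a hyperplane of $V$, so two coordinates that vanish on the same facet are proportional on $V$. We first reduce to the case of one vanishing coordinate per facet.

In case (a), merge each class of cells whose probabilities are proportional on $V$. This preserves divergences within the submodel, and it preserves the likelihood up to a constant factor. The merged model is not full, because $\mathcal M$ is not a partition model. We shall alter the MLE only where all merged counts are positive, and there it is a uniquely determined function of those counts. So it suffices to treat the merged model.

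In case (b), suppose that $m_0$ and $m_1=\beta m_0$ vanish on the same facet. Take three samples with $(x_0,x_1)=(1,3),(2,2),(3,1)$ and the same positive counts elsewhere. Their likelihoods are proportional. Choose $t\in T$ with $t_0=1$, so that $t_1=\beta$. Stationarity gives $t\cdot\log\hat m^*(x)=t\cdot\log x$. Up to a common constant, the three values are
$$
\beta\log3,\qquad(1+\beta)\log2,\qquad\log3,
$$
and these are not all equal. Replacing the three estimates by their conditional mean therefore lowers the risk at every $m$, by strict convexity.

We may now assume that each facet has exactly one vanishing coordinate $j$. If all the corresponding $e_j$ belonged to $V$, they would span $V$. Since $V$ contains a positive vector, the model would then be full. So, after relabelling, $m_0$ vanishes on a facet and $e_0\notin V$. Fix a relative interior point $q$ of that facet, and vectors $f,t$, such that
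$$
q_0=0,\quad q_i>0\ (i\ge1),\qquad f\in V^\perp,\ f_0=1,\qquad t\in T,\ t_0=1.\tag{6}
$$
Then
$$
\sum_{i\ge1}f_iq_i=0,\qquad\sum_{i\ge1}f_it_i=-1.\tag{7}
$$
By Lemma 2 in the Appendix, $\delta_i(x)=\mu_ie^{G_i(\mu)}$ for positive $\mu=x/n$ near $q$. Here $G$ is smooth, $G(q)=0$, and $R\triangleq t\cdot G$ satisfies $\nabla R(q)=0$.

**Step 2: posterior identities.** Suppose that, for infinitely many $n$, no change of $\delta$ within $\mathcal M$ on the samples with positive counts lowers the risk everywhere. For each such $n$, Lemma 1 supplies a probability measure $\nu$ on $\mathcal M$. For a positive count vector $y$ of any total, let $E_y$ be expectation under the law proportional to $m^{y-\mathbf 1}d\nu$, and put $\bar m(y)=E_y[m]$. Lemma 1 states that
$$
E_x[t\cdot\log m]=t\cdot\log\delta(x)\qquad\text{if }|x|=n,\ \min_ix_i\ge2.\tag{8}
$$
We have $E_y[m_i\varphi]=\bar m_i(y)E_{y+e_i}[\varphi]$ for integrable $\varphi$. Since $\sum_im_i=1$ and $f\cdot m=0$, it follows that
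$$
\sum_i\bar m_i(y)E_{y+e_i}[\varphi]=E_y[\varphi],\tag{9}
$$
$$
\sum_if_i\,\bar m_i(y)E_{y+e_i}[\varphi]=0.\tag{10}
$$

Below, $y$ has total $n-1$ and $y_0\in\{2,3,4\}$, while $w$ has total $n-2$ and $w_0\in\{2,3\}$. Both lie within distance $O(n^{1/4})$ of $nq$, and all error terms are uniform over these vectors. Lemma 3 and (9) give
$$
\bar m_i(y)=\frac{y_i}{n}e^{G_i(y/n)}+O(1/n),\tag{11}
$$
and the same with $w$ in place of $y$. In particular $\bar m_0=O(1/n)$.

**Step 3: total $n-1$.** Put $\mu=y/n$ and $\varphi=t\cdot\log m-t\cdot\log y-R(\mu)$. By (8) and $\sum_it_i=0$,
$$
E_{y+e_i}[\varphi]=t_il_{y_i}+n^{-1}\partial_iR(\mu)+O(n^{-2}).
$$
For $i\ge1$ we have $l_{y_i}=1/(n\mu_i)+O(n^{-2})$. Inserting these expressions and (11) into (10), we obtain
$$
n\,l_{y_0}\,\bar m_0(y)=\Gamma(y/n)+\frac{\eta(y)}n,\qquad\eta(y)=O(1),\tag{12}
$$
where
$$
\Gamma(\mu)\triangleq-\sum_{i\ge1}f_ie^{G_i(\mu)}\{t_i+\mu_i\partial_iR(\mu)\}.
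$$
This function is smooth and independent of $n$, and $\Gamma(q)=1$ by (7).

**Step 4: total $n-2$.** Let $a=w_0$ and $\varphi=nl_am_0-\Gamma(w/n)$. By (12),
$$
E_{w+e_0}[\varphi]=\frac{l_a}{l_{a+1}}-1+o(1),\qquad
nE_{w+e_i}[\varphi]=\partial_i\Gamma(q)+\eta(w+e_i)+o(1)\quad(i\ge1).
$$
Also $\bar m_i(w)=q_i+o(1)$, and (9) together with (12) gives $n\bar m_0(w)=1/l_a+o(1)$. Multiplying (10) at $w$ by $n$, we get
$$
\frac1{l_{a+1}}-\frac1{l_a}+\sum_{i\ge1}f_iq_i\,\partial_i\Gamma(q)+\sum_{i\ge1}f_iq_i\,\eta(w+e_i)=o(1).\tag{13}
$$

Choose a count vector $w^\circ=nq+O(1)$ of total $n-2$ with $w_0^\circ=a$. Average (13) over the lattice box
$$
w=w^\circ+\sum_{i=2}^Kj_i(e_i-e_1),\qquad0\le j_i<n^{1/4}.
$$
A shift by $e_i-e_1$ changes a fraction $O(n^{-1/4})$ of the box. As $\eta$ is bounded, the averages of $\eta(w+e_i)$ for the different $i\ge1$ agree up to $o(1)$. By (7), the last sum in (13) therefore averages to $o(1)$. Letting $n\to\infty$ yields
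$$
\frac1{l_{a+1}}-\frac1{l_a}=-\sum_{i\ge1}f_iq_i\,\partial_i\Gamma(q),\qquad a=2,3.
$$
The right side does not depend on $a$. The left side is $1.0097\ldots$ for $a=2$ and $1.0053\ldots$ for $a=3$. This is a contradiction. ∎

The following complement shows that the exception in (a) is needed. For the binomial case, Barron, Roos and Watanabe [2, Section IV] announced a prior under which the posterior mean of the log odds equals its MLE. We use a prior with the same property.

**Theorem 4.** *In a partition model, the full model included, the MLE is admissible among all estimators for every $n$.*

*Proof.* Let $V$ be spanned by probability vectors $r_k$ with disjoint supports, and let $N_k$ be the total count on the support of $r_k$. Then $\hat m^+=\sum_kN_kr_k/n$.

A totally skewed $1$-stable variable $S$ of scale $\pi/2$ satisfies $E[e^{-sS}]=s^s$ for $s>0$ [14, Proposition 1.2.12]. Take independent copies $\lambda_k$ of $e^{-S}$, and put $\Lambda=\sum_k\lambda_k$ and $m=\sum_k\lambda_kr_k/\Lambda$. As the prior, use the law of $m$ after reweighting by $\Lambda^n/E[\Lambda^n]$.

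Given $x$, the $\lambda_k$ are independent, with their original laws reweighted by $\lambda_k^{N_k}$. Differentiating $s\log s$ gives
$$
E[\log\lambda_k\mid x]=1+\log N_k\qquad(N_k\ge1).
$$
For $N_k=0$ the mean is $-\infty$, since Jensen's inequality bounds it by $\log s$ for every $s>0$. The posterior mean of $\log\Lambda$ is finite, because some $N_k\ge1$ and all moments of $\Lambda$ exist. Hence $E[\log m_i\mid x]=\log\hat m_i^+-\kappa(x)$ with $\kappa(x)$ finite.

The posterior loss of a probability vector $b$ is thus $D[b:\hat m^+]+\kappa(x)$. So the MLE is the unique Bayes estimator and has finite Bayes risk, which implies admissibility. ∎

**Corollary 2.** *For an $m$-submodel, the following are equivalent, whether admissibility is taken among compatible estimators or among all estimators.*

1. *The MLE is admissible for every $n$.*
2. *The MLE is admissible for infinitely many $n$.*
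3. *The submodel is also an exponential family.*

## 4 Analysis of some examples

–*Example 1*–

Consider three cells, one of which has known probability, as in the land survey of [15]. Here $I=2$, $J_1=2$ and $J_2=1$. The function $A$ of Section 2.1 is the following multiple of $e_1-e_2$, with the opposite sign when the two counts are exchanged.

| $z$ | $(2,1)$ | $(3,1)$ | $(3,2)$ | $(4,1)$ |
|---|---|---|---|---|
| multiple | $-17$ | $41$ | $-24$ | $-24$ |

- The MLE is admissible among compatible estimators exactly for $n\le5$.
- For $n\ge6$, the improved estimator moves the conditional proportion toward $1/2$ when the group has three or five observations, and away from $1/2$ when it has four.
- The gain along this direction is very small. For $n=6$ and $c_1=p_{11}=1/2$, the best step length gains about $10^{-9}$.

–*Example 2*–

The three numerical examples of [15] have $2$, $5$ and $6$ known column sums. By Corollary 1, the MLE is inadmissible in them from $n=6$, $9$ and $10$ onward. This covers every sample size tabulated there, including those at which the restricted MLE clearly beats the relative frequencies.

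–*Example 3*–

Suppose that both margins of an $r\times c$ table are known, with $2\le r\le c$. Then $\dim V=(r-1)(c-1)+1$, and every table with these margins has at least $c$ positive cells. A partition model would need $c\dim V\le rc$, which forces $r=c=2$. The two disjoint supports must then be the two diagonals, so all margins equal $1/2$. Conversely, these margins do give a partition model.

- For the $2\times2$ table with all margins $1/2$, the MLE is always admissible.
- For every other table shape or choice of margins, the MLE is inadmissible for all large $n$.
- Raking to both margins is inadmissible for all large $n$, without exception.

## 5 Restriction and Loss

Both inadmissibility proofs rest on the fact that $a\mapsto1/l_a$ is not affine. The two-cell case shows why this matters. Suppose that one prior made the relative frequency a Bayes estimator at the sample sizes $3$, $4$ and $5$. By (4), its predictive odds after three or four observations with positive counts $(a,b)$ would be $1/l_a:1/l_b$. The two paths from $(2,1)$ to $(3,2)$ must be equally probable, which requires
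$$
\frac1{l_1}+\frac1{l_3}=\frac2{l_2}.
$$
The two sides are $4.918\ldots$ and $4.932\ldots$ So each sample size has a suitable prior, by Theorem 4, but no prior serves all three. A known probability sum makes the sample size within a group ancillary, and thereby demands a common prior.

The choice of loss is essential. Under squared error, the measure $\prod_j\xi_j^{-1}d\xi$ gives posterior mean $z/|z|$ at all sample sizes at once. The induction in Theorem 2 then proves admissibility in the non-overlapping submodel for every $n$.

These results concern admissibility and do not claim a gain of practical size. In addition, the proof of Theorem 3 gives neither an explicit threshold nor an explicit improved estimator. Finding these for overlapping restrictions, and determining the largest gain available to a dominating estimator, remain open.

## Appendix

Let $\mathcal X_+$ be the set of samples of size $n$ with all counts positive.

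**Lemma 1.** *Let $n\ge2(K+1)$ and $\delta:\mathcal X_+\to\mathcal M$. Suppose that no replacement of $\delta$ on $\mathcal X_+$ by values in $\mathcal M$ strictly lowers the risk at every $m$. Then there is a probability measure $\nu$ on $\mathcal M$ such that*
$$
\int m^{x-\mathbf1}\,u\cdot\log\bigl(m/\delta(x)\bigr)\,d\nu(m)=0\tag{14}
$$
*for all $u\in T$ and all $x\in\mathcal X_+$ with $\min_ix_i\ge2$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $T$, and put
$$
\Phi(m)\triangleq\bigl(m^{x-\mathbf1}\,\Pi\log(\delta(x)/m)\bigr)_{x\in\mathcal X_+}.
$$
Suppose that $0$ lies outside the closed convex hull of $\Phi(\mathcal M)$. Strict separation gives $g:\mathcal X_+\to T$ with
$$
\sum_xm^{x-\mathbf1}g(x)\cdot\log(\delta(x)/m)\le-1\qquad(m\in\mathcal M).
$$
Replace $\delta(x)$ by $\delta(x)+\varepsilon g(x)/\binom nx$, where $\binom nx$ is the multinomial coefficient. For small $\varepsilon>0$ this lies in $\mathcal M$. By (1) and $m^x\le m^{\mathbf1}$, the risk changes by at most $m^{\mathbf1}(-\varepsilon+C\varepsilon^2)$, with $C$ independent of $m$. This contradicts the hypothesis.

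Hence there are finitely supported probability measures $\nu_k$ on $\mathcal M$ with $\int\Phi\,d\nu_k\to0$. Along a subsequence they converge weakly to a probability measure $\nu$ on $\operatorname{cl}\mathcal M$. When $\min_ix_i\ge2$, the integrand in (14) extends continuously to $\operatorname{cl}\mathcal M$, so (14) holds.

It remains to show that $\nu$ has no mass on the boundary. Suppose that it charges the set $F$ of points with a given proper support $S$. Let $u$ be a point of $\mathcal M$ minus a point of $F$, so that $u\in T$ and $u_i>0$ for $i\notin S$. Choose $x\in\mathcal X_+$ with $x_i=1$ off $S$ and $x_i\ge2$ on $S$.

In $m^{x-\mathbf1}u\cdot\log(m/\delta(x))$, replace $\log m_i$ by $\max(\log m_i,-b)$ for each $i\notin S$, and call the result $g_b$. This function is continuous on $\operatorname{cl}\mathcal M$ and at least as large as the original one. Therefore
$$
\int g_b\,d\nu=\lim_k\int g_b\,d\nu_k\ge0 .
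$$
As $b\to\infty$, however, $g_b$ decreases, and it tends to $-\infty$ on $F$. Monotone convergence gives a contradiction. ∎

**Lemma 2.** *Let $q,t$ be as in (6), and let $\delta$ be $\hat m^+$ or $\hat m^*$. There is a smooth map $G$ on a neighbourhood of $q$ in $\mathbb R^{K+1}$, with $G(q)=0$ and $\nabla(t\cdot G)(q)=0$, such that $\delta_i(x)=\mu_ie^{G_i(\mu)}$ whenever $x\in\mathcal X_+$ and $\mu=x/n$ lies in that neighbourhood.*

*Proof.* Both optimization problems are strictly convex for positive $\mu$, and $\mathbf1\in T^\perp$. So a point $m\in\mathcal M$ is the solution if and only if $m_i=\mu_i\psi(g_i)$ for some $g\in T^\perp$. Here $\psi(s)=1/(1-s)$ for $\hat m^+$ and $\psi(s)=e^s$ for $\hat m^*$.

Consider the equation for $g\in T^\perp$ stating that $(\mu_i\psi(g_i))_i-q$ has zero projection onto $T^\perp$. It holds at $(\mu,g)=(q,0)$. Its derivative in $g$ there has quadratic form $\sum_iq_ig_i^2$. This is positive definite on $T^\perp$, because $t_0=1$ excludes $e_0\in T^\perp$.

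The implicit function theorem gives a smooth solution $g(\mu)$ with $g(q)=0$. For positive $\mu$ near $q$, the resulting point is positive and belongs to $q+T$, so it is the estimator. Put $G_i=\log\psi(g_i)$. Since $\log\psi(s)=s+O(s^2)$ and $t\cdot g=0$, we have $t\cdot G=O(\|\mu-q\|^2)$. ∎

The measure $\nu$ depends on $n$ and is not known to have any regularity, so the usual posterior expansions are unavailable. The next lemma derives concentration from (14) alone.

**Lemma 3.** *Let $q,t,\delta$ be as in Lemma 2, and let $\nu$ satisfy (14). For all large $n$, and all samples with $2\le x_0\le5$ and $\|x-nq\|\le\sqrt n$,*
$$
\|E_x[m]-\delta(x)\|\le C/n .
$$
*Neither $C$ nor the lower bound on $n$ depends on $\nu$ or $x$.*

*Proof.* All constants below are independent of $n,\nu,x$. Put
$$
\bar q\triangleq(1/n,q_1,\dots,q_K),\quad Y\triangleq\log(m/\bar q),\quad Z\triangleq\max_{i\ge1}|Y_i|,\quad U\triangleq E_x[e^{2KZ}].
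$$
We have $1\le U<\infty$, since $x_i>2K$ for $i\ge1$. Let $T_0=\{u\in T\mid u_0=0\}$, and let $N$ be the norm of the projection of $Y$ onto $T_0$.

*Moment bounds in terms of $U$.* Let $u$ be either an element of $T_0$ with $\|u\|\le2\sqrt n$, or $2kt$ with $k$ a fixed positive integer. Choose $r$ with $r_0=0$, $\sum_ir_i=0$ and $\sum_i|r_i|\le2K$ such that $x'=x+u+r$ is an integer vector. For large $n$, $x'$ is a sample with all counts at least $2$. Jensen's inequality and (14) at $x'$ give
$$
\frac{E_x[e^{r\cdot Y}]}{E_x[e^{(u+r)\cdot Y}]}=E_{x'}[e^{-u\cdot Y}]\ge\exp\{-u\cdot\log(\delta(x')/\bar q)\}.
$$
By Lemma 2, $\log(\delta_i(x')/q_i)=O(n^{-1/2})$ for $i\ge1$, and $\log(n\delta_0(x'))=O(1)$. So the exponent is bounded for both kinds of $u$. Since $|r\cdot Y|\le2KZ$, the Cauchy–Schwarz inequality yields
$$
E_x[e^{u\cdot Y/2}]\le E_x[e^{(u+r)\cdot Y}]^{1/2}\,E_x[e^{-r\cdot Y}]^{1/2}\le CU .
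$$
Apply this to $\pm2\sqrt n$ times the vectors of an orthonormal basis of $T_0$, and to $2kt$. We obtain
$$
E_x\bigl[e^{\sqrt{n/K}\,N}\bigr]\le CU,\qquad E_x\bigl[e^{k(t\cdot Y)_+}\bigr]\le C_kU.\tag{15}
$$

*Boundedness of $U$.* For $m\in\mathcal M$, put $b=m-q-m_0t\in T_0$. Then
$$
Q\triangleq\sum_{i\ge1}(m_i-q_i)Y_i=b\cdot Y+m_0(t\cdot Y-Y_0).\tag{16}
$$
Each summand of $Q$ is nonnegative, and it is at least $q_i|Y_i|/2$ when $Y_i\le-1$. Also $Y_i\le-\log q_i$. Hence $Z\le C(1+Q)$. Since $b$ is bounded and $-m_0Y_0\le-m_0\log m_0\le1$, equation (16) gives
$$
Z\le C\{1+N+(t\cdot Y)_+\}.
$$
By (15) and the Cauchy–Schwarz inequality, $E_x[e^{sZ}]\le C_sU$ for each fixed $s>0$ and all large $n$. Taking $s=4K$ gives $U^2\le CU$, so $U$ is bounded.

All fixed exponential moments of $Z$ are therefore bounded. Using (15) and $Y_0\le t\cdot Y+CZ$, we get
$$
E_x[N^2]\le C/n,\qquad E_x[m_0^2]\le C/n^2,\qquad E_x[Z^2]\le C.\tag{17}
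$$

*The posterior mean.* For $i\ge1$ we have $(m_i-q_i)^2\le(m_i-q_i)Y_i$. Moreover $m_0=\sum_{i\ge1}(q_i-m_i)$. Hence $\|b\|\le C\sqrt Q$, and (16) gives $Q\le C\sqrt Q\,N+Cm_0Z$. It follows that $Q\le C(N^2+m_0Z)$, and so $E_x[Q]\le C/n$ by (17).

The inequality $0\le s-1-\log s\le(s-1)\log s$ now shows that, for $i\ge1$,
$$
E_x[Y_i]=E_x[m_i]/q_i-1+O(1/n).
$$
Likewise $\log(\delta_i(x)/q_i)=\delta_i(x)/q_i-1+O(1/n)$. Put $d=E_x[m]-\delta(x)\in T$. Equation (14) gives
$$
\Bigl|\sum_{i\ge1}u_id_i/q_i\Bigr|\le C\|u\|/n\qquad(u\in T_0).
$$
By (17) and Lemma 2, $d_0=O(1/n)$. Taking $u=d-d_0t$ yields $\sum_{i\ge1}u_i^2/q_i\le C\|u\|/n$. Hence $u=O(1/n)$, and so $d=O(1/n)$. ∎
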